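\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\ex}{ex}
\newcommand{\alg}{\texttt{Fair-Steer}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\RT}{R_T^{\mathrm{fair}}}

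\title{Logarithmic regret for fair welfare in almost every\\ game with bandit feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a learner who serves $d$ groups in an unknown game against an adversary and is judged by a concave welfare function of what the groups receive, such as generalized Gini, maximin or Nash welfare.
The learner sees only the actions and noisy payoffs of actual play.
Existing guarantees come from Blackwell approachability and give regret of order $\sqrt T$.
We prove that this rate is confined to a null set of games.
In matrix games, and in episodic Markov games with unknown transitions, one algorithm has regret $O(\log T)$ against every opponent in \emph{almost every} game, and $O(\sqrt T\log T)$ in every game.
For every transition kernel and almost all payoffs, a version with one tuning parameter attains $O(\log T)$ by solving polynomially many small convex programs, although the benchmark is NP-hard to compute.
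Our key tool is an online learning rule whose regret is bounded by a logarithm plus any fixed fraction of the dispersion of its own iterates.
Lower bounds, valid even for a learner who knows the game, show that neither the logarithm nor the exceptional set can be removed.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A basic question in online learning is how much a player loses, relative to the value of a zero-sum game, by not knowing the payoffs.
With bandit feedback and observed actions the worst-case loss over $T$ rounds is $\widetilde O(\sqrt T)$ \citep{odonoghue2021}.
For a fixed game it is far smaller: \citet{maiti2025} obtained $O(\log^2T)$ in $2\times2$ games, and \citet{zhang2026} extended that rate to all matrix games.
\citet{akash2026} brought fairness into this model by placing a floor on the probability of each action, and showed that the floor can be absorbed into the payoff matrix.

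A floor governs how often each action is used, but does not control what each group receives.
\citet{akash2026} therefore close by proposing generalized Gini welfare as the objective.
This changes the problem substantially.
The payoff becomes a vector with one coordinate per group, and the opponent can target whichever group is behind.
In general no fixed mixed strategy secures the value (Example~\ref{ex:main}).
Sampling noise alone opens gaps of order $\sqrt T$ between groups, and Gini welfare charges for them at first order.
The available methods descend from the approachability theorem of \citet{blackwell1956} and give $\widetilde O(\sqrt T)$ in unknown games \citep{yu2021}.
To our knowledge, no faster rate was known for unknown vector-payoff games against an adversary.

We show that the rate for almost every game is logarithmic.
The result covers any number of groups and actions, the standard welfare functions, and Markov games with unknown transitions.
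The opponent is arbitrary at all times and need not help with exploration.

\paragraph{Technical approach.}
Welfare is a minimum of weighted sums, so the learner picks group weights $\lambda_t$ and plays the scalar game they define.
This reduction ordinarily loses $\sqrt T$ twice, once in learning the weights and once in estimating the game.
For the first loss, we show that in almost every game the learner earns a \emph{surplus} of order $|\lambda_t-\lambda^\star|^2$, where $\lambda^\star$ is the least favorable weight.
We then design a weight update whose regret is paid by that surplus.
For the second loss, we write the estimation error as a small bonus on each entry.
To first order it costs nothing if entries are played at their equilibrium frequencies.
A local search estimates those frequencies, and a feedback bonus turns any departure from them into a gain.
The search can fail only after the learner has collected a surplus that pays for the failure.

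\paragraph{Contributions.}
\begin{enumerate}
\item We give an online learning rule with regret at most $\gamma\sum_t|\lambda_t-u|^2+O(\gamma^{-3}\log T)$ against every comparator, simultaneously for all centers $u$ and all $\gamma\in(0,1]$ (Section~\ref{sec:weights}).
\item We propose \alg, which solves polynomially many convex programs, and prove an $O(\log T)$ regret bound under a stability condition (Theorem~\ref{thm:inst}). For every transition kernel, the condition holds for almost all payoffs (Proposition~\ref{prop:generic}).
\item We remove the tuning parameter, at a computational cost. The resulting algorithm has regret $O(\log T)$ on an open set of games of full measure and $O(\sqrt T\log T)$ on all games (Theorem~\ref{thm:main}). Regret $\Omega(\log T)$ on an open set, and $\Omega(\sqrt T)$ on some games, is unavoidable (Proposition~\ref{prop:lower}).
\end{enumerate}

\section{Problem setup}
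\label{sec:setup}

\subsection{Vector-payoff games with bandit feedback}

There are $T\ge2$ episodes of $H$ steps, and $T$ is known.
The states form disjoint finite layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$, followed by a terminal state.
Matrix games are the case $H=1$.
In state $s$ the learner chooses a mixed action in
\[
\F_\alpha=\{p\in\Delta_m: p_i\ge\alpha/m\text{ for all }i\},
\]
where $\alpha\in[0,1]$ is an optional floor.
The opponent knows the game, the past and $p$, and chooses $j\in\{1,\dots,\ell\}$.
Then $i\sim p$ is drawn independently.
We call $e=(s,i,j)$ an \emph{entry} and write $E$ for the set of entries.

\begin{assumption}[Bounded stochastic payoffs]
\label{ass:setup}
Playing $e$ produces a payoff vector in $[-1,1]^d$ and a state in the next layer. The pair is drawn afresh from a law depending only on $e$. The learner observes the entry, the payoff vector and the next state.
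\end{assumption}

Let $r(e)$ be the mean payoff and $P(e)$ the law of the next state.
The \emph{model} $M=(r,P)$ is unknown.
Models form a polytope $\mathcal M$, and ``almost every'' refers to its Lebesgue measure.
We write $X_t\in\R^d$ for the total payoff of episode $t$, and $o_t\in\{0,1\}^E$ for the indicator of the entries played in it.
The Euclidean norm is $|\cdot|$.

\subsection{Fair welfare functions}

\begin{assumption}[Welfare]
\label{ass:welfare}
The welfare function is known and has the form
\begin{equation}
\label{eq:W}
W(y)=\min_{\lambda\in\Lambda}\{\ip{\lambda}{y}+\psi(\lambda)\},
\end{equation}
where $\Lambda\subset\R^d$ is compact and convex and $\psi:\R^d\to\R$ is convex and Lipschitz.
Some $w\in\R^d$ satisfies $\ip{\lambda}{w}\ge1$ on $\Lambda$.
Both $\Lambda$ and $\psi$ are \emph{definable}, meaning that they are described by first-order formulas over the reals using real constants, $+$, $\times$, $<$ and $\exp$.
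\end{assumption}

Every concave Lipschitz function on $[-H,H]^d$ has the form \eqref{eq:W}.
To see this, let $\psi(\lambda)=\max_{y\in[-H,H]^d}\{W(y)-\ip\lambda y\}$ and let $\Lambda$ contain a supergradient at each point.
The vector $w$ expresses that welfare strictly increases in some direction.

Generalized Gini welfare \citep{weymark1981} is $\sum_k\pi_ky_{(k)}$, where $y_{(1)}\le\dots\le y_{(d)}$ and $\pi\in\Delta_d$ is non-increasing.
Here $\psi=0$ and $\Lambda$ is the convex hull of the permutations of $\pi$.
Maximin welfare is the case $\pi=(1,0,\dots,0)$.
The assumption also covers Nash welfare $\sum_k\log(c+y_k)$ and concave power means of the $c+y_k$, for $c>H$.
Assumptions~\ref{ass:setup}--\ref{ass:welfare} are in force throughout.

\paragraph{Constants.}
Put $L=\max_{\lambda\in\Lambda}\|\lambda\|_1$.
Let $\Gamma\ge2$ be a known bound on $|E|$, $d$, $L$ and the Lipschitz constant of $\psi$.
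The letter $C$ denotes positive quantities bounded by an absolute power of $\Gamma$, or of $\Gamma\kappa$ when a stability constant $\kappa$ is present.
They never depend on $T$, on the opponent, or on the parameters $\eps,\tau,\gamma$ below.

\subsection{Fair value and fair regret}

Let $\mu$ and $\nu$ range over Markov policies, with $\mu_s\in\F_\alpha$ and $\nu_s\in\Delta_\ell$.

\begin{definition}[Fair value and fair regret]
\[
V^\star=\min_\nu\max_\mu W\bigl(\E_{\mu,\nu}X_1\bigr),
\qquad
\RT=T\,V^\star-T\,\E\,W\Bigl(\frac1T\sum_{t=1}^TX_t\Bigr).
\]
\end{definition}

Welfare is evaluated on realized payoffs.
By Jensen's inequality, our upper bounds also hold for the welfare of expected payoffs.
For $d=H=1$ and $W(y)=y$, this is the fair regret of \citet{akash2026}.

\begin{proposition}[Dual representation]
\label{prop:dual}
Let $u(\lambda)$ be the value of the scalar game with payoffs $\ip{\lambda}{r(e)}$. Then $V^\star=\min_{\lambda\in\Lambda}\{\psi(\lambda)+u(\lambda)\}$, and some opponent forces $\RT\ge0$ for every learner.
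\end{proposition}

\begin{proof}
For fixed $\nu$, the occupancy measures of the policies $\mu$ form a polytope, since the floors are linear constraints.
The minimax theorem therefore exchanges $\max_\mu$ with the minimum in \eqref{eq:W}.
Minimizing over $\nu$ gives the formula.
If $\lambda^\star$ attains the minimum and the opponent plays optimally in its scalar game, then $\E\ip{\lambda^\star}{X_t}\le u(\lambda^\star)$ for all $t$.
By \eqref{eq:W}, expected welfare is at most $V^\star$.
\end{proof}

\begin{example}[Committing fails]
\label{ex:main}
Take $H=1$, $d=m=\ell=2$, $\alpha=0$, $W(y)=\min(y_1,y_2)$ and $r_k(i,j)=-\frac12\ind\{i=j=k\}$.
Then $u(\lambda)=-\lambda_1\lambda_2/2$ and $V^\star=-1/8$.
Against a fixed $p$, the opponent holds the welfare to $-\max(p_1,p_2)/2\le-1/4$.
Every fixed mixed strategy thus has linear regret.
\end{example}

\subsection{The completed game}

The opponent can keep entries from being sampled.
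Following \citet{brafman2002} and \citet{zhang2026}, we assign such entries a large value.
Put $B=2HL+2$ and $B_1=B+H(L+1)$.

\begin{definition}[Completed game]
For a set $K\subseteq E$ of known entries, a weight $\lambda\in\Lambda$ and a bonus $z\in\R^E$, set $v=0$ at the terminal state and define backwards
\begin{equation}
\label{eq:bellman}
Q(e)=z_e+\begin{cases}\ip{\lambda}{r(e)}+\ip{P(e)}{v},&e\in K,\\ B,&e\notin K,\end{cases}
\qquad
v(s)=\max_{p\in\F_\alpha}\min_{q\in\Delta_\ell}p^\top Q(s,\cdot,\cdot)\,q .
\end{equation}
Let $\Phi_K(\lambda,z)=\psi(\lambda)+v(s_1)$ and $V_K=\min_\lambda\Phi_K(\lambda,0)$.
Define $\Phi_K^-$ and $V_K^-$ in the same way with $HL$ in place of $B$.
\end{definition}

By backward induction, $v$ is non-decreasing in $z$ and is $H$-Lipschitz in $\|z\|_\infty$ and in $\|\lambda\|_1$.
Also $\|v\|_\infty\le B_1$ when $\|z\|_\infty\le1$.
The $Q$-values of the true game are at most $HL$, so
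\begin{equation}
\label{eq:order}
\Phi_E(\lambda,0)\le\Phi_K^-(\lambda,0)\le\Phi_K(\lambda,0),
\qquad V^\star=V_E\le V_K^-\le V_K .
\end{equation}
Hats denote the same objects for an estimated model $\hat M$.
Its error at $e$ is
\[
\eta_e=\|\hat r(e)-r(e)\|_\infty+\|\hat P(e)-P(e)\|_1 .
\]

\begin{lemma}[Estimation error is a bonus]
\label{lem:err}
Let $\hat Q,\hat v$ solve \eqref{eq:bellman} for $(\hat M,\lambda,z)$. Put $\xi_e(\lambda,z)=\ip{\lambda}{\hat r(e)-r(e)}+\ip{\hat P(e)-P(e)}{\hat v}$ on $K$, and $\xi_e=0$ elsewhere.
Then $\hat Q,\hat v$ also solve \eqref{eq:bellman} for $(M,\lambda,z+\xi(\lambda,z))$.
For $e\in K$ and $\|z\|_\infty,\|z'\|_\infty\le1$,
\[
|\xi_e(\lambda,z)|\le B_1\eta_e,\qquad
|\xi_e(\lambda,z)-\xi_e(\lambda',z')|\le H\eta_e\bigl(\|\lambda-\lambda'\|_1+\|z-z'\|_\infty\bigr).
\]
\end{lemma}

\begin{proof}
The first claim follows by substitution. The inequalities follow from the bound on $\hat v$ and its Lipschitz constants.
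\end{proof}

\subsection{KKT structure and stability}

Fix $K$.
The \emph{occupancy} $\omega\in[0,1]^E$ of a policy pair gives the probability of each entry when the episode is cut off after its first entry outside $K$.
Put $J=\sum_{e\in K}\omega_er(e)$.
The pair is an \emph{equilibrium for} $(\lambda,z)$ if it is a saddle point of the stage game in \eqref{eq:bellman} at every state.

\begin{definition}[Critical point]
For $b\in\R^d$, a triple $(\lambda,\mu,\nu)$ is \emph{$(z,b)$-critical} if $(\mu,\nu)$ is an equilibrium for $(\lambda,z)$ and $\lambda$ minimizes $\psi+\ip{J+b}{\cdot}$ on $\Lambda$.
Its \emph{value} is $\Phi_K(\lambda,z)$.
\end{definition}

The map $\Phi_K(\cdot,0)$ need not be convex and may have many critical points.
Our condition concerns only the lowest ones.
It plays the role that a non-degenerate optimal basis plays for a linear program.

\begin{definition}[Stability]
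\label{def:stable}
Let $\kappa\ge1$. The set $K$ is \emph{$\kappa$-stable} if it is of one of two kinds.
\begin{itemize}
\item \emph{Slack:} $V_K\ge V_K^-+1/\kappa$.
\item \emph{Regular:} there are $\lambda_K\in\Lambda$ and $\rho\in[0,1]^E$, with support $S\subseteq K$ and $\min_{e\in S}\rho_e\ge1/\kappa$, such that the following holds. Every $(z,b)$-critical point with $\|z\|_\infty,|b|\le1/\kappa$ and value at most $V_K+1/\kappa$ has occupancy supported in $S$ and satisfies
\begin{equation}
\label{eq:calm}
|\omega-\rho|+|\lambda-\lambda_K|\le\kappa\,(|z_S|+|b|).
\end{equation}
\end{itemize}
The model $M$ is $\kappa$-stable if every $K\subseteq E$ is.
We put $\gap(M)=\min(\{V_K-V^\star:V_K>V^\star\}\cup\{1\})$.
\end{definition}

Stability of $K$ depends only on the entries in $K$, and it persists when $\kappa$ increases.

\begin{proposition}[Stability is generic]
\label{prop:generic}
For every $P$ and almost every $r$, the model $(r,P)$ is $\kappa$-stable for some $\kappa$.
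Moreover, there is an open set $\mathcal M_0\subseteq\mathcal M$ of full measure on which $\kappa$ can be chosen locally bounded.
\end{proposition}

\begin{proof}[Proof sketch]
An envelope identity shows that each game has finitely many critical values.
It also shows that, for almost every $r$, the lowest critical points satisfy $\omega_e\lambda=\nabla_{r(e)}V_K$.
A definable function is $C^2$ off a closed null set, so $\omega$ and $\lambda$ are locally Lipschitz in $r$.
Finally, a small perturbation $(z,b)$ can be rewritten as a small change of $r$.
The full proof is in Appendix~\ref{app:generic}.
\end{proof}

To compute critical points we smooth the stage games.
For $\tau\in(0,\frac12]$, define $\Phi_K^\tau$ by adding $\frac\tau2(|q|^2-|p|^2)$ to the stage payoff in \eqref{eq:bellman}.
The next lemma holds for every model and is proved in Appendix~\ref{app:smooth}.

\begin{lemma}[Smoothing and local search]
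\label{lem:smooth}
The smoothed stage games have unique saddle points. Let $\omega$ and $J$ belong to the resulting policy pair.
\begin{enumerate}
\item[(a)] $|\Phi_K^\tau-\Phi_K|\le H\tau$, and $\Phi_K^\tau-\psi$ is differentiable in $(\lambda,z)$ with gradient $(J,\omega)$.
\item[(b)] The pair is an equilibrium for some $(\lambda,z')$ with $\|z'-z\|_\infty\le2\tau$ and $\Phi_K(\lambda,z')=\Phi^\tau_K(\lambda,z)$.
\item[(c)] From any $\lambda^\circ\in\Lambda$, proximal gradient descent finds a $(z,b)$-critical point with $\|z\|_\infty\le2\tau$, $|b|\le\tau$ and value at most $\Phi_K(\lambda^\circ,0)+H\tau$. It solves at most $C\tau^{-3}$ convex programs.
\end{enumerate}
\end{lemma}

Here and below, a convex program is a stage game, possibly smoothed, or a convex minimization over $\Lambda$.
We take exact solutions of these as the unit of computation.

\begin{lemma}[Quadratic surplus]
\label{lem:growth}
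Let $K$ be regular with constant $\kappa$. There is $\gamma_0=1/C$ such that, for all $\lambda\in\Lambda$ and $\|z\|_\infty\le\gamma_0$,
\[
\Phi_K(\lambda,z)\ge V_K+\ip{\rho}{z}-2\kappa|z_S|^2+2\gamma_0|\lambda-\lambda_K|^2 .
\]
In particular, $\lambda_K$ is the unique minimizer of $\Phi_K(\cdot,0)$.
\end{lemma}

\begin{proof}
Let $\|z\|_\infty,|b|,\tau\le1/C$.
For $x\in[0,1]$ put $f(x)=\min_\lambda\{\Phi_K^\tau(\lambda,xz)+x\ip b\lambda\}$, and let $\lambda_x$ be a minimizer, with occupancy $\omega_x$.
By first-order optimality and Lemma~\ref{lem:smooth}, $\lambda_x$ and its policies form a $(z',xb)$-critical point with $\|z'-xz\|_\infty\le2\tau$.
Its value is at most $V_K+H\tau+H\|z\|_\infty+|b|\diam\Lambda\le V_K+1/\kappa$, so Definition~\ref{def:stable} applies.

The function $f$ is Lipschitz.
Freezing $\lambda_x$ gives a differentiable upper bound that touches $f$ at $x$.
Hence, for almost every $x$,
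\[
f'(x)=\ip{\omega_x}{z}+\ip{\lambda_x}{b}\ge\ip\rho z+\ip{\lambda_K}b-\kappa(|z_S|+|b|+C\tau)^2 .
\]
Integrate and let $\tau\to0$. For every $\lambda$ we get
\[
\Phi_K(\lambda,z)\ge V_K+\ip\rho z+\ip{\lambda_K-\lambda}{b}-2\kappa|z_S|^2-2\kappa|b|^2 .
\]
Take $b=4\gamma_0(\lambda_K-\lambda)$, with $\gamma_0\le1/(16\kappa)$ small enough that $\|z\|_\infty,|b|\le1/C$.
\end{proof}

\section{Learning the group weights}
\label{sec:weights}

The regret of a sequence of weights is
\[
\Reg=\sum_{t=1}^T\bigl[\ip{\lambda_t}{X_t}+\psi(\lambda_t)\bigr]-T\,W\Bigl(\frac1T\sum_{t=1}^TX_t\Bigr).
\]
We want the surplus of Lemma~\ref{lem:growth} to pay for it.
The usual bounds for strongly convex losses measure the distance from $\lambda_t$ to the comparator.
Here the comparator is the best weight in hindsight.
For Gini welfare it is a vertex of $\Lambda$, which may be far from $\lambda_K$.
We therefore need a bound whose center is unrelated to the comparator.

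We follow the regularized leader, building the regularizer up during the first half of the horizon and dismantling it during the second.
Fix $\lambda_0\in\Lambda$ and put
\[
k_t=\min(t,\,T+2-t),\qquad c_k=\frac1k\sum_{s=0}^{k-1}\lambda_s,\qquad\phi(x)=(1+x)\log(1+x)-x .
\]
With $g_s\in X_s+\partial\psi(\lambda_s)$ and $R_k(\lambda)=\phi(\sqrt k\,|\lambda-c_k|)$, define for $t=1,\dots,T+1$
\begin{equation}
\label{eq:ftrl}
\lambda_t=\argmin_{\lambda\in\Lambda}\Psi_t(\lambda),\qquad\Psi_t(\lambda)=\sum_{s=1}^{t-1}\ip{g_s}{\lambda}+R_{k_t}(\lambda).
\end{equation}

\begin{lemma}[Regret is bounded by dispersion]
\label{lem:weights}
For every sequence $X_t\in[-H,H]^d$, rule \eqref{eq:ftrl} satisfies $\Reg\le C\sqrt T\log T$. It also satisfies
\[
\Reg\le\gamma\sum_{t=1}^T|\lambda_t-u|^2+C\gamma^{-3}\log T\qquad\text{for all }u\in\Lambda,\ \gamma\in(0,1].
\]
\end{lemma}

\begin{proof}
\emph{Step 1 (Decomposition).}
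By \eqref{eq:W} and convexity of $\psi$, we have $\Reg\le\max_\lambda\sum_t\ip{g_t}{\lambda_t-\lambda}$.
Also $\Psi_1(\lambda_1)=0$ and $\sum_t\ip{g_t}\lambda\ge\Psi_{T+1}(\lambda_{T+1})-R_1(\lambda)$.
Telescoping gives
\[
\Reg\le C+\sum_{t=1}^T\bigl[\ip{g_t}{\lambda_t-\lambda_{t+1}}+\Psi_t(\lambda_t)-\Psi_t(\lambda_{t+1})\bigr]+\sum_{t=1}^T\bigl[R_{k_t}(\lambda_{t+1})-R_{k_{t+1}}(\lambda_{t+1})\bigr].
\]

\emph{Step 2 (One round).}
Write $k=k_t$ and $k'=k_{t+1}$, so $|k-k'|\le1$.
Let $\beta_t$ be the largest distance from $u$ to the six points $\lambda_t,\lambda_{t+1},\lambda_{k-1},\lambda_k,c_k,c_{k'}$, and put $A_t=\sqrt k\,\beta_t$.

The Hessian of $x\mapsto\phi(|x|)$ has eigenvalues $1/(1+|x|)$ and $\log(1+|x|)/|x|\ge1/(1+|x|)$.
So $\Psi_t$ is $k/(1+2A_t)$-strongly convex on the segment $[\lambda_t,\lambda_{t+1}]$.
Since $\lambda_t$ minimizes $\Psi_t$, the first bracket is at most $|g_t|^2(1+2A_t)/(2k)$.

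Next, $|c_k-c_{k'}|\le2\beta_t/k$ and $|\sqrt k-\sqrt{k'}|\le1/\sqrt k$.
The two arguments of $\phi$ in the second bracket therefore differ by at most $4A_t/k$, and the first argument is at most $2A_t$.
By convexity of $\phi$, that bracket is at most $4A_t\log(1+2A_t)/k$. Thus
\begin{equation}
\label{eq:regA}
\Reg\le C+C\sum_{t=1}^T\frac{1+A_t+A_t\log(1+2A_t)}{k_t}.
\end{equation}

\emph{Step 3 (Summation).}
Each integer occurs at most twice among $k_1,\dots,k_{T+1}$.
The first claim follows from \eqref{eq:regA} and $A_t\le\sqrt{k_t}\diam\Lambda$.

Hardy's inequality states that the squared running means of a non-negative sequence sum to at most four times the sum of its squares.
Applying it to $|\lambda_s-u|$ controls $\sum_k|c_k-u|^2$, and so
\[
\sum_{t=1}^T\frac{A_t^2}{k_t}=\sum_{t=1}^T\beta_t^2\le(1+1+2+2+8+8)\sum_{s=0}^{T+1}|\lambda_s-u|^2\le22\sum_{t=1}^T|\lambda_t-u|^2+C .
\]
Since $\log(1+2A)\le\sqrt{2A}$, Young's inequality gives $C(1+A+A\log(1+2A))\le\gamma A^2/22+C'\gamma^{-3}$.
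Substitute this into \eqref{eq:regA} and use $\sum_t1/k_t\le2(1+\log T)$.
\end{proof}

\section{\alg: steering play toward equilibrium frequencies}
\label{sec:alg}

Let $N(e)$ count the plays of $e$ so far, and put $\iota=16\Gamma^2\log(2\Gamma T)$.
Algorithm~\ref{alg:main} runs in \emph{phases}, during which the known set is fixed.
Each phase is divided into \emph{epochs} of doubling length.

\begin{algorithm}[t]
\caption{\alg$(W,\alpha,T,\eps)$}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Parameter $\eps\in(0,\frac12]$. The weights $\lambda_t$ follow \eqref{eq:ftrl} and are never restarted. Play stops after $T$ episodes.
\STATE \textbf{New phase:} set $K=\{e:N(e)\ge\iota/\eps^4\}$.
\FOR{$n=1,2,4,\dots$}
\STATE \textbf{New epoch:} freeze the empirical model $\hat M$ on $K$, using all samples so far.
\STATE Let $\lambda^\circ$ minimize $\hat\Phi_K(\cdot,0)$ over the weights of the preceding epoch (take any weight if $n=1$).
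\STATE Run the search of Lemma~\ref{lem:smooth}(c) on $\hat M$ from $\lambda^\circ$ with $\tau=\eps^2/\sqrt n$. Let $\hat\rho$ be the occupancy of its output in $\hat M$.
\STATE Set $\hat S=\{e\in K:\hat\rho_e>\eps\}$ and the deficit $D=0\in\R^{\hat S}$.
\FOR{$k=1,\dots,n$, with $t$ the current episode}
\STATE Set $z_t=\eps D/(n+k)$ on $\hat S$, $z_t=-\eps$ on $K\setminus\hat S$, and $z_t=0$ off $K$.
\STATE Solve \eqref{eq:bellman} for $(\hat M,K,\lambda_t,z_t)$ and play a maximizing $p$ in each state visited.
\STATE Add $(\hat\rho-o_t)_{\hat S}$ to $D$. If some $e\notin K$ now has $N(e)\ge\iota/\eps^4$, go to line 1.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

An entry played less often than its target $\hat\rho_e$ receives a positive bonus.
Known entries outside the target support receive a negative bonus, which removes the need to estimate them precisely.
Every mixed action played respects the floor.

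\subsection{Instance-dependent bound}

\begin{theorem}[Logarithmic regret in stable games]
\label{thm:inst}
There is an absolute constant $a$ with the following property.
If $M$ is $\kappa$-stable and $\eps\le(\Gamma\kappa)^{-a}$, then against every opponent \alg\ achieves
\[
\RT\le C\bigl(\eps^{-4}+\gap(M)^{-3}\bigr)\log T,
\]
where $C$ is polynomial in $\Gamma$ and $\kappa$.
On every model it solves at most $\mathrm{poly}(\Gamma)\,\eps^{-6}T^{3/2}$ convex programs.
\end{theorem}

We first reduce the regret to a sum that can be bounded path by path.
Let $K_t$ be the known set in episode $t$, and let $\delta_t=z_t+\xi(\lambda_t,z_t)$ be the effective bonus of Lemma~\ref{lem:err}. Put
\[
Y_t=V^\star-\Phi_{K_t}(\lambda_t,\delta_t)+\ip{o_t}{\delta_t}.
\]
Let $U$ be the total number of plays of entries outside the current known set.

\begin{lemma}[Regret decomposition]
\label{lem:decomp}
Any algorithm that plays as in line 9, with $\|z_t\|_\infty\le1$ and $z_t=0$ off $K_t$, satisfies $|Y_t|\le C$ and
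\[
\RT\le\E\Bigl[\sum_tY_t+\Reg+3B_1U\Bigr].
\]
\end{lemma}

\begin{proof}
The bound on $|Y_t|$ follows from Lemma~\ref{lem:err}, $\|\hat v\|_\infty\le B_1$ and $|V^\star-\psi(\lambda_t)|\le C$.
Whichever column is chosen at step $h$, the learner's mixed action gives $\hat v(s_h)\le\E[\hat Q(e_h)\mid\text{past}]$.
For $e\in K_t$, Lemma~\ref{lem:err} gives
\[
\hat Q(e)=\ip{\lambda_t}{r(e)}+\delta_t(e)+\ip{P(e)}{\hat v}.
\]
For $e\notin K_t$, the left side exceeds the right by at most $3B_1$.
Sum over steps and episodes, and use $\hat v(s_1)=\Phi_{K_t}(\lambda_t,\delta_t)-\psi(\lambda_t)$. This gives
\[
\E\sum_t\bigl[V^\star-\psi(\lambda_t)-\ip{\lambda_t}{X_t}\bigr]\le\E\Bigl[\sum_tY_t+3B_1U\Bigr].
\]
Adding $\E\,\Reg$ turns the left side into $\RT$.
\end{proof}

We may draw in advance an i.i.d.\ sequence of outcomes for each entry, hidden from both players.
Let $\eta_e(N)$ be the error of the estimate from its first $N$ outcomes. Define
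\[
\mathcal E=\bigl\{\eta_e(N)\le\sqrt{\iota/N}\text{ for all }e\text{ and }N\le T\bigr\},
\qquad
Z_\kappa=\sum_{\substack{n=1,2,4,\dots\\ n\le T}}\Bigl(1+n\max_e\sup_{N\ge n/(4\kappa)}\eta_e(N)^2\Bigr).
\]
There are at most $2\Gamma^2$ scalar empirical means, and $\eta_e(N)$ is at most $2\Gamma$ times the largest of their errors.
Hoeffding's inequality and a union bound give $\mathbb P(\mathcal E^c)\le1/T$.
Empirical means are reverse martingales, so Doob's $L^2$ inequality gives $\E\sup_{N\ge x}\eta_e(N)^2\le C/x$. Hence
\begin{equation}
\label{eq:Z}
\E Z_\kappa\le C\log T .
\end{equation}

\begin{lemma}[One phase]
\label{lem:phase}
Let $I$ be the set of episodes of a phase whose known set $K$ is $\kappa$-stable. Let $\eps\le(\Gamma\kappa)^{-a}$ for a large enough absolute constant $a$.
On $\mathcal E$, if $K$ is slack then $\sum_{t\in I}Y_t\le-|I|/(2\kappa)$. If $K$ is regular, then on $\mathcal E$
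\[
\sum_{t\in I}Y_t'\le CZ_\kappa/\eps,\qquad\text{where }Y'_t=Y_t+V_K-V^\star+\gamma_0|\lambda_t-\lambda_K|^2 .
\]
\end{lemma}

\begin{proof}
We use finitely many conditions of the form $\eps\le1/C$, and these determine $a$.

\emph{Step 1 (A crude bound).}
On $\mathcal E$ we have $\eta_e\le\eps^2$ for $e\in K$.
Since $\hat\rho,o_t\in[0,1]^E$, we have $\|z_t\|_\infty\le\eps$, and so $\|\delta_t\|_\infty\le2\eps$.
Therefore $Y_t\le V^\star-\Phi_K(\lambda_t,0)+4H\eps$.
Together with \eqref{eq:order}, this settles the slack case.

From now on $K$ is regular.
Put $\ex(\lambda)=\Phi_K(\lambda,0)-V_K\ge0$. Lemma~\ref{lem:growth} at $z=0$ gives
\begin{equation}
\label{eq:crude}
Y_t'\le-\tfrac12\ex(\lambda_t)+4H\eps .
\end{equation}
Call an epoch \emph{cold} if $\ex(\lambda^\circ)>1/(2\kappa)$.
Call it \emph{rich} if it runs to completion and all its weights have $\ex(\lambda_t)\ge1/(4\kappa)$.
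We have $|\hat\Phi_K(\cdot,0)-\Phi_K(\cdot,0)|\le C\eps^2$.
So, by the choice of $\lambda^\circ$, a cold epoch with $n\ge2$ has a rich predecessor.

In Steps 2--4 we fix an epoch that is not cold, and put $\eta=\max_{e\in S}\eta_e$ for its frozen model.

\emph{Step 2 (The target frequencies are accurate).}
The search returns a $(z,b)$-critical point of $\hat M$, with occupancy $\hat\rho$ and payoff $\hat J$ in $\hat M$.
Let $\omega$ and $J$ belong to the same policies in $M$.
Induction over layers, using $\hat\rho_e\hat P(e)-\omega_eP(e)=(\hat\rho_e-\omega_e)\hat P(e)+\omega_e(\hat P(e)-P(e))$, gives
\begin{equation}
\label{eq:sim}
|\hat\rho-\omega|+|\hat J-J|\le C\sum_{e\in K}\omega_e\eta_e .
\end{equation}
By Lemma~\ref{lem:err}, the output is $(z+\xi,\,b+\hat J-J)$-critical for $M$.
Both perturbations are at most $C\eps^2$, and the value is at most $V_K+1/(2\kappa)+C\eps^2$.
By Definition~\ref{def:stable}, $\omega$ is supported in $S$, so the right side of \eqref{eq:sim} is at most $C\eta$.
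Now \eqref{eq:calm} gives
\begin{equation}
\label{eq:rho}
|\hat\rho-\rho|\le C(\eta+\tau)\le\eps .
\end{equation}
In particular, $\hat S=S$.

\emph{Step 3 (One episode).}
On $K\setminus S$ we have $\delta_t\le-\eps+B_1\eps^2\le0$, and off $K$ we have $\delta_t=0$.
So entries outside $S$ contribute at most zero to $\ip{o_t}{\delta_t}$.
Let $\bar\xi=\xi(\lambda_K,-\eps\ind_{K\setminus S})$, which is constant during the epoch.
For the rest of the proof, restrict $o_t,\rho,\hat\rho,z_t,\delta_t,\bar\xi$ to $S$.
Lemma~\ref{lem:growth} gives
\[
Y'_t\le\ip{o_t-\rho}{\delta_t}+2\kappa|\delta_t|^2-\gamma_0|\lambda_t-\lambda_K|^2 .
\]
By Lemma~\ref{lem:err},
\[
|\bar\xi|\le C\eta,\qquad|\delta_t|\le|z_t|+C\eta,\qquad|\delta_t-z_t-\bar\xi|\le C\eta\,(|\lambda_t-\lambda_K|+|z_t|).
\]
In the inner product, replace $\delta_t$ by $z_t+\bar\xi$, and then replace $\rho$ by $\hat\rho$ using \eqref{eq:rho}.
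By Young's inequality, the negative quadratic term absorbs $C\eta|\lambda_t-\lambda_K|$ at a cost of $C\eta^2$. We obtain
\begin{equation}
\label{eq:episode}
Y_t'\le-\ip{\hat\rho-o_t}{z_t+\bar\xi}+C\,(|z_t|^2+\eta^2+\tau^2).
\end{equation}

\emph{Step 4 (One epoch).}
Let $D_k$ be the deficit after $k$ episodes of the epoch, and put $\Pi_k=\eps|D_k|^2/(2(n+k))$.
If $t$ is the $k$th episode, then $z_t=\eps D_{k-1}/(n+k)$ and
\begin{align*}
\Pi_k-\Pi_{k-1}&=\ip{\hat\rho-o_t}{z_t}+\frac{\eps|\hat\rho-o_t|^2}{2(n+k)}-\frac{\eps|D_{k-1}|^2}{2(n+k)(n+k-1)}\\
&\le\ip{\hat\rho-o_t}{z_t}+\frac\Gamma n-\frac{|z_t|^2}{2\eps}.
\end{align*}
The last term absorbs $C|z_t|^2$ in \eqref{eq:episode}.
Let $D$ be the final deficit.
The epoch has at most $n$ episodes and $n\tau^2\le1$, so its episodes satisfy
\begin{equation}
\label{eq:epoch}
\sum Y'_t\le-\frac{\eps|D|^2}{4n}-\ip D{\bar\xi}+C(1+n\eta^2)\le-\frac{\eps|D|^2}{8n}+C\Bigl(1+\frac{n\eta^2}\eps\Bigr).
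\end{equation}

\emph{Step 5 (Summing over epochs).}
By \eqref{eq:crude} and \eqref{eq:epoch}, the sum of $Y_t'$ over an epoch is at most a debt minus a credit:
\[
\begin{array}{lll}
\text{type of epoch}&\text{debt}&\text{credit}\\ \hline
\text{rich}&0&n/(16\kappa)\\
\text{cold, not rich}&4H\eps n&0\\
\text{neither}&C(1+n\eta^2/\eps)\le C+\eps^2n\quad&\eps|D|^2/(8n).
\end{array}
\]
The epochs with $n\le2$ have debt at most $C$.
The two epochs after a rich epoch of length $n$ have total debt at most $C+24H\eps n$.
The rich epoch's credit covers the second term.

Consider any other epoch that is not rich.
Neither of its two predecessors is rich, so this epoch and its immediate predecessor are both of the third type.
There are two cases.
\begin{itemize}
\item Every $e\in S$ has $N(e)\ge n/(4\kappa)$ when the epoch starts. Then its debt is at most $C/\eps$ times the term of $Z_\kappa$ with index $n$.
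\item Some $e\in S$ has $N(e)<n/(4\kappa)$. Then the predecessor, which had $n/2$ episodes, ended with
\[
D_e\ge\frac n2\Bigl(\frac1\kappa-\eps\Bigr)-\frac n{4\kappa}\ge\frac n{8\kappa}.
\]
Its credit is at least $\eps n/(256\kappa^2)\ge\eps^2n$, which covers all but $C$ of the debt.
\end{itemize}
No credit is used twice, and the remaining debts sum to at most $CZ_\kappa/\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inst}]
The set $E$ is not slack, so it is regular.
Put $\lambda^\star=\lambda_E$ and
\[
\gamma=\frac{\min\{\gamma_0,\,1/(2\kappa),\,\gap(M)\}}{1+(\diam\Lambda)^2}.
\]
We claim that, on $\mathcal E$, every phase $I$ satisfies
\begin{equation}
\label{eq:phase}
\sum_{t\in I}\bigl(Y_t+\gamma|\lambda_t-\lambda^\star|^2\bigr)\le CZ_\kappa/\eps .
\end{equation}
If $K$ is slack or $V_K>V^\star$, the constant surplus per episode in Lemma~\ref{lem:phase} covers $\gamma(\diam\Lambda)^2$.
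Otherwise $K$ is regular and $V_K=V^\star$.
Then \eqref{eq:order} gives $\Phi_E(\lambda_K,0)\le\Phi_K(\lambda_K,0)=V^\star$.
So $\lambda_K=\lambda^\star$, and Lemma~\ref{lem:phase} again gives \eqref{eq:phase}.

There are at most $|E|+1$ phases, and $U\le|E|\lceil\iota/\eps^4\rceil$.
Apply Lemma~\ref{lem:decomp}, and Lemma~\ref{lem:weights} with $u=\lambda^\star$:
\[
\RT\le\E\sum_t\bigl(Y_t+\gamma|\lambda_t-\lambda^\star|^2\bigr)+C(\gamma^{-3}+\eps^{-4})\log T .
\]
By \eqref{eq:phase} and \eqref{eq:Z}, the event $\mathcal E$ contributes at most $C\eps^{-1}\log T$ to the expectation.
Its complement contributes at most $CT\cdot T^{-1}$.
The count of convex programs follows by summing the bound $C\eps^{-6}n^{3/2}$ of Lemma~\ref{lem:smooth}(c) over epochs and adding $C$ programs per episode.
\end{proof}

Proposition~\ref{prop:generic} now yields a statement that includes deterministic and sparse transition kernels.

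\begin{corollary}[Every kernel, almost all payoffs]
\label{cor:ae}
For every $P$ and almost every $r$, \alg\ has regret $O(\log T)$ for each small enough constant $\eps$.
For any $f(T)\to\infty$, the choice $\eps=\min\{\frac12,f(T)^{-1/4}\}$ requires no knowledge of the game and gives regret $O(f(T)\log T)$.
\end{corollary}

\begin{remark}[The algorithm does not compute the value]
Deciding whether a point is approachable in a vector-payoff matrix game is NP-hard \citep{mannor2009}.
The origin is approachable for payoffs $r$ exactly when $V^\star\ge0$ for the payoffs $(r,-r)$ under maximin welfare.
Computing $V^\star$ is therefore NP-hard.
\alg\ needs only a local search, because an opponent who holds the welfare near $V^\star$ leads the weights to a good starting point.
\end{remark}

\subsection{Removing the tuning parameter}

Lemma~\ref{lem:phase} needs only the current set $K$ to be stable, and this can be certified from data.
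The \emph{self-tuning} version of \alg\ starts with $\kappa=2$ and always uses $\eps=(\Gamma\kappa)^{-a}$.
Before each phase it runs the following test.
\begin{quote}
Is $K$ $\kappa$-stable for every model within error $\eps^2$ of the empirical model on each entry of $K$?
\end{quote}
If so, it runs the phase.
If not, it doubles $\kappa$, recomputes $\eps$ and $K$, and tests again.

As soon as $\kappa>\log T$, it freezes $\eps$ and switches permanently to optimism.
In each later episode it updates $K$ and $\hat M$, and plays line 9 with $z_t(e)=B_1\sqrt{\iota/N(e)}\le1$ on $K$ and $z_t=0$ elsewhere.
The weights follow \eqref{eq:ftrl} throughout.
The test is a first-order statement over the reals, and we do not claim that it can be decided efficiently.

\begin{theorem}[Logarithmic regret in almost every game]
\label{thm:main}
Against every opponent, the self-tuning algorithm satisfies
\[
\RT\le\mathrm{poly}(\Gamma)\,\sqrt T\log T\qquad\text{for every }M\in\mathcal M .
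\]
For every $M$ in the open set $\mathcal M_0$ of full measure, there is $C_M<\infty$ such that, for all $T\ge2$ and all opponents,
\[
\RT\le C_M\log T .
\]
\end{theorem}

\begin{proof}
We use Lemma~\ref{lem:decomp}. As before, $\mathcal E^c$ contributes at most $\mathrm{poly}(\Gamma)$.
On $\mathcal E$ the true model is among those tested, so Lemma~\ref{lem:phase} applies to every phase that is run.

\emph{Step 1 (Every game).}
We always have $\kappa\le2\max(1,\log T)$.
Hence the number of phases, the count $U$, and the expectation of the bounds in Lemma~\ref{lem:phase} are polynomial in $\Gamma$ and $\log T$.
In optimistic episodes, Lemma~\ref{lem:err} gives $0\le\delta_t\le2z_t$ on $\mathcal E$.
Monotonicity and \eqref{eq:order} then give $Y_t\le2\ip{o_t}{z_t}$, and these terms sum to at most $4B_1|E|\sqrt{\iota T}$.
Add the first bound of Lemma~\ref{lem:weights}.

\emph{Step 2 (Almost every game).}
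Let $M\in\mathcal M_0$.
By Proposition~\ref{prop:generic}, there is a power of two $\bar\kappa\ge2$ such that every model within entrywise error $2(\Gamma\bar\kappa)^{-2a}$ of $M$ is $\bar\kappa$-stable.
On $\mathcal E$, each model tested at level $\bar\kappa$ is this close to $M$ on $K$.
Making it agree with $M$ off $K$ does not affect the stability of $K$.
So the test never fails at level $\bar\kappa$.

If $\log T\ge\bar\kappa$, then on $\mathcal E$ the algorithm never switches to optimism.
It runs at most $(|E|+1)\log_2\bar\kappa$ phases and has $U=O(\log T)$.
Inequality \eqref{eq:phase} holds in each phase if $\gamma$ is the smallest of its values over the levels $\kappa\le\bar\kappa$.
The proof of Theorem~\ref{thm:inst} then gives $\RT=O(\log T)$.
The finitely many smaller horizons are absorbed into $C_M$.
\end{proof}

\subsection{Why the guarantee cannot be strengthened}

\begin{proposition}[Lower bounds]
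\label{prop:lower}
Take $H=1$, $d=m=\ell=2$, $\alpha=0$ and maximin welfare. Given the entry, let the two payoffs be independent and $\pm1$-valued.
The following hold even if the learner knows $r$.
\begin{enumerate}
\item[(a)] For each $r$ in a neighborhood of Example~\ref{ex:main}, some opponent forces $\RT=\Omega(\log T)$.
\item[(b)] For $r=0$, every learner has $\RT=\Omega(\sqrt T)$.
\end{enumerate}
\end{proposition}

\begin{proof}
In (b), $V^\star=0$ and the two totals are independent simple random walks. The expectation of their minimum is $-\Theta(\sqrt T)$.

In (a), any minimizer $\lambda^\star$ of $u$ is close to $(\frac12,\frac12)$.
Near it the scalar game has a unique, fully mixed equilibrium, so $u$ is smooth.
With $\sigma=(1,-1)$, there are thus $c,x_0>0$ such that $\lambda^\star+x\sigma\in\Lambda$ and $u(\lambda^\star+x\sigma)\le V^\star+cx^2$ for $|x|\le x_0$.

Let $e_t$ be the entry played and put $\zeta_t=\ip{\sigma}{X_t-r(e_t)}$.
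Given $e_t$ and the past, $\zeta_t$ has mean zero and variance in $[1,2]$, and $|\zeta_t|\le4$.
For $b=\min\{x_0/8,1/(8c)\}$ define
\[
a_t=\frac b{T+1-t},\qquad x_1=0,\qquad x_{t+1}=x_t-a_t\zeta_t\ind\{|x_t|\le x_0/2\},\qquad\lambda_t=\lambda^\star+x_t\sigma .
\]
The opponent plays optimally in the scalar game with weight $\lambda_t$.
The martingale $x_t$ stays in $[-x_0,x_0]$, and $\E x_t^2\le2\sum_{s<t}a_s^2\le4b^2$.
By Chebyshev's inequality, the indicator equals one with probability at least $\frac12$. Therefore
\[
\E\ip{\lambda_{T+1}}{X_t}=\E\ip{\lambda_{t+1}}{X_t}\le V^\star+c\,\E x_t^2-a_t/2 .
\]
Also $\sum_t\E x_t^2\le2\sum_s(T-s)a_s^2\le2b\sum_sa_s$.
Using $\lambda_{T+1}$ in \eqref{eq:W} gives $\RT\ge(\frac12-2cb)\sum_ta_t\ge\frac b4\log T$.
\end{proof}

\section{Related work}
\label{sec:related}

\paragraph{Unknown zero-sum games.}
\citet{maiti2025} introduced the idea of correcting an estimated equilibrium using the opponent's observed actions.
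\citet{zhang2026} combined it with optimistic completion, and used imbalance in the opponent's play to pay for estimation error.
Our deficit bonus is a form of that idea, applied to entry frequencies.
Zhang's $O(\log^2T)$ bound concerns scalar matrix games, where it includes degenerate instances and needs no horizon.
Without observed actions, $\Omega(\sqrt T)$ is unavoidable already for scalar payoffs \citep{ito2026}.

\paragraph{Approachability.}
Choosing a scalarization by online learning is standard \citep{abernethy2011,agrawal2014}.
The closest model to ours is that of \citet{yu2021}, who approach convex sets in unknown Markov games at rate $\widetilde O(T^{-1/2})$.
For known games, \citet{perchet2013} give geometric conditions for the rates $1/T$ and $1/\sqrt T$.
In repeated games with incomplete information, \citet{zamir1972} exhibited error terms of orders $1/\sqrt T$, $(\log T)/T$ and $1/T$, with sufficient conditions for them.
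The link between curvature and a logarithmic error goes back to that work.
So does the game in Example~\ref{ex:main}, and Proposition~\ref{prop:lower} adapts the martingale arguments of that literature.

\paragraph{Fair and constrained learning without an opponent.}
Generalized Gini welfare was studied in bandits by \citet{busafekete2017} and in reinforcement learning by \citet{siddique2020}.
Logarithmic bounds are known for certain bandits with knapsacks \citep{sankararaman2021} and for constrained MDPs \citep{jiang2024}.
In online allocation, re-solving with the remaining budget \citep{jasin2012,ma2022} and growth conditions on the dual \citep{gao2025} give rates below $\sqrt T$.
The shrinking regularizer in \eqref{eq:ftrl} plays the role of re-solving, but Lemma~\ref{lem:weights} holds for arbitrary sequences.
Our genericity argument follows the approach of semialgebraic optimization \citep{drusvyatskiy2016}.

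\section{Conclusion and future directions}
\label{sec:conclusion}

We showed that a learner with bandit feedback can secure the fair value of almost every vector-payoff Markov game, against any opponent, at a total cost of $O(\log T)$.
On an open set of games, a learner who knows the game pays the same order.

Our efficient algorithm needs either a small enough parameter or an arbitrarily slowly growing extra factor, while the self-tuning algorithm relies on an expensive test.
An efficient test would combine the two guarantees.

The exceptional games remain to be understood, and they can include games with exact symmetries.
We do not know whether, on such games, learning can cost polynomially more than playing with full knowledge.
Finally, rule \eqref{eq:ftrl} uses the horizon, and we leave open the best generic rate when $T$ is unknown.

\appendix

\section{Proof of Proposition~\ref{prop:generic}}
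\label{app:generic}

The real field with exponentiation is o-minimal \citep{wilkie1996}.
We use four standard consequences \citep{dries1996,dries1998}.
\begin{enumerate}
\item[(D1)] A definable subset of $\R$ is finite or contains an interval.
\item[(D2)] The boundary of a definable subset of $\R^n$ is Lebesgue-null.
\item[(D3)] A definable map on an open set is $C^2$ on an open subset of full measure.
\item[(D4)] A definable family of non-empty sets has a definable selection.
\end{enumerate}
All sets and maps below are given by first-order formulas, so they are definable.

Fix $P$ and $K$.
Regard $V_K$ and $V_K^-$ as functions of $r\in\R^{K\times d}$, and write $\nabla_e$ for the gradient in $r(e)$.
Call a $(0,0)$-critical point \emph{exact}.
Its value is at least $V_K(r)$, and we call it \emph{minimal} if equality holds.
Criticality is a closed condition.
By Lemma~\ref{lem:smooth}(a,b), a limit point of minimizers of $\Phi_K^\tau(\cdot,0)$ and their policies, as $\tau\to0$, is a minimal critical point.
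So one exists for every $r$.

\emph{Step 1 (Envelope identity).}
Consider a $C^1$ curve $x\mapsto(r,\lambda,\mu,\nu)$ of exact critical points on an open interval, along which $\psi(\lambda)$ is also $C^1$.
Let $c$ be the value.
The function $x'\mapsto\mu_s(x')^\top Q(x)\nu_s(x)$ has a maximum at $x'=x$.
So $\dot\mu_s^\top Q\nu_s=0$, and likewise $\mu_s^\top Q\dot\nu_s=0$.
Hence $\dot v(s)=\mu_s^\top\dot Q\nu_s$ at every state, and
\[
\dot v(s_1)=\sum_{e\in K}\omega_e\ip\lambda{\dot r(e)}+\ip{\dot\lambda}J .
\]
Similarly, optimality of $\lambda$ gives $\frac d{dx}\psi(\lambda)+\ip{\dot\lambda}J=0$. Thus
\begin{equation}
\label{eq:envelope}
\dot c=\sum_{e\in K}\omega_e\ip{\lambda}{\dot r(e)} .
\end{equation}

We draw two conclusions.
First, each $r$ has finitely many exact critical values.
Otherwise (D1), (D4) and (D3) give a curve with $r$ fixed and $c(x)=x$, contradicting \eqref{eq:envelope}.
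The distance from $V_K(r)$ to the next critical value, capped at $1$, is therefore a positive definable function.
By (D3), it is locally bounded away from zero off a null set.

Second, consider the set of $r$ at which $V_K$ is differentiable and some minimal critical point has $\omega_e\lambda\ne\nabla_eV_K$ for some $e\in K$.
If this set had interior, (D4) and (D3) would give a smooth selection of such points on an open set, contradicting \eqref{eq:envelope}.
By (D2), its closure is null.

If $V_K(r)>V_K^-(r)$, then $K$ is slack for large $\kappa$.
By the two conclusions, (D2) and (D3), almost every other $r\in[-1,1]^{K\times d}$ has an open box $\mathcal N$ around it and a number $c_0>0$ such that, throughout $\mathcal N$:
\begin{itemize}
\item $V_K=V_K^-$, and this function is $C^2$;
\item each $\nabla_eV_K$ vanishes everywhere or nowhere;
\item every exact critical point of value below $V_K+c_0$ is minimal and has $\omega_e\lambda=\nabla_eV_K$ for all $e\in K$.
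\end{itemize}
Fix such an $r$ and put $S=\{e\in K:\nabla_eV_K\ne0\}$.
On $\mathcal N$, the function $V_K$ depends only on the payoffs in $S$.
We show that $K$ is regular at $r$.

\emph{Step 2 (The weight and the occupancy are smooth).}
Let $(\lambda,\mu,\nu)$ be minimal at $r'\in\mathcal N$, and let $K_h$ be the part of $K$ in layer $h$.
Add a small vector $b$ to every payoff in $K_h$.
Since $B\ge HL+1$, backward induction shows that $\Phi_K^-(\lambda,0)$ for the new payoffs is at most $\Phi_K(\lambda,0)+\ip\lambda b$ for the old ones.
As $V_K=V_K^-$ on $\mathcal N$, the new value of $V_K$ is at most $V_K(r')+\ip\lambda b$.
This holds for all small $b$, so
\[
\lambda=\sum_{e\in K_h}\nabla_eV_K(r')\quad\text{for each }h,
\qquad
\omega_e=\frac{\ip{\nabla_eV_K(r')}w}{\ip\lambda w}\quad\text{for }e\in K .
\]
It follows that $\omega$ has mass one on each $K_h$, so the play never leaves $K$.
The formulas define $C^1$ maps $\lambda(r')$ and $\omega(r')$ that depend only on the payoffs in $S$, and $\omega(r')$ has support $S$.
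Put $\lambda_K=\lambda(r)$ and $\rho=\omega(r)$.

\emph{Step 3 (Strict complementarity).}
Call a state \emph{charged} if $\rho$ gives it positive mass.
Entries of $S$ lead only to charged states or to the terminal state.
At a charged state $s$, the matrix $\rho(s,\cdot,\cdot)$ is a multiple of $p^\star q^{\star\top}$, where $(p^\star,q^\star)$ is the pair that every minimal critical point uses there.
Let $Q^\star,v^\star$ solve \eqref{eq:bellman} for $(\lambda_K,0)$.
Play from $s$ stays in $K$, so $v^\star(s)\le HL<B$. We claim that, at $s$,
\begin{equation}
\label{eq:strict}
q^\star_j=0\ \Rightarrow\ (p^{\star\top}Q^\star)_j>v^\star(s),
\qquad
p^\star_i=0\ \Rightarrow\ (Q^\star q^\star)_i<v^\star(s).
\end{equation}
Suppose that $q_j^\star=0$ and column $j$ gives equality.
Since $v^\star(s)<B$, some entry $e=(s,i,j)$ with $p_i^\star>0$ lies in $K\setminus S$.
Subtract a small positive multiple of $w$ from $r(e)$.
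By Step 2, a minimal critical point of the new game still has weight $\lambda_K$ and occupancy $\rho$, so it uses $(p^\star,q^\star)$ at $s$.
But the stage matrix at $s$ has changed only at $e$, and column $j$ is now a strictly profitable deviation.
This is a contradiction.
The argument for rows is symmetric, since $p_i^\star=0$ forces $\alpha=0$.

\emph{Step 4 (Perturbed critical points).}
Consider $(z,b)$-critical points at $r$ with $\|z\|_\infty,|b|\le\chi$ and value at most $V_K+\chi$.
As $\chi\to0$, all their limit points are minimal.
So, uniformly, $\lambda\to\lambda_K$, $\omega\to\rho$, $Q\to Q^\star$, and $(\mu_s,\nu_s)\to(p^\star,q^\star)$ at charged states.
By \eqref{eq:strict}, for small $\chi$ these mixed actions have the same supports as $p^\star$ and $q^\star$.
Hence $\omega$ is supported in $S$.

Define $r'=r$ off $S$, and for $e\in S$ put
\[
r'(e)=r(e)+\frac{z_e\,w}{\ip\lambda w}+\ind\{e\in K_1\}\Bigl(b-\frac{\ip\omega z\,w}{\ip\lambda w}\Bigr).
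\]
Then $|r'-r|=O(|z_S|+|b|)$ and $\sum_e\omega_er'(e)=J+b$.

Solve \eqref{eq:bellman} for $r'$ with weight $\lambda$ and no bonus.
We argue by backward induction that $(\mu_s,\nu_s)$ remains a saddle point at every charged state.
On $S$, the new $Q$-values equal the old ones, apart from a common small shift in the first layer.
Off $S$, they change by $O(\chi)$, so \eqref{eq:strict} keeps the unused rows and columns unprofitable.
The saddle point is thus preserved, and so is $v(s)$ after the first layer, which completes the induction.

At uncharged states choose any saddle points. This does not affect $\omega$.
We obtain an exact critical point for $r'$ with the same $\lambda$ and $\omega$.
For small $\chi$ we have $r'\in\mathcal N$, and its value is below $V_K(r')+c_0$.
By Step 2, $(\lambda,\omega)=(\lambda(r'),\omega(r'))$.
Hence $|\omega-\rho|+|\lambda-\lambda_K|=O(|z_S|+|b|)$, and $K$ is regular for large $\kappa$.

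\emph{Step 5 (Conclusion).}
There are finitely many sets $K$, which proves the first claim.
By Fubini's theorem, the definable set of stable models has full measure in $\mathcal M$.
By (D2), so does its interior.
The infimum of the valid constants $\kappa$ is a definable function there.
By (D3), it is continuous on an open subset $\mathcal M_0$ of full measure. \qed

\section{Proof of Lemma~\ref{lem:smooth}}
\label{app:smooth}

\emph{(a)}
For a stage matrix $Q$, the operator $(p,q)\mapsto(\tau p-Qq,\ \tau q+Q^\top p)$ is $\tau$-strongly monotone.
The smoothed saddle point $(p,q)$ is therefore unique and $(C/\tau)$-Lipschitz in $Q$.
If $(p',q')$ belongs to $Q'$, the difference of the smoothed values lies between $p^\top(Q'-Q)q'$ and $p'^\top(Q'-Q)q$.
So the smoothed value has gradient $pq^\top$.
The chain rule through the layers gives the gradient $(J,\omega)$.
Smoothing changes each stage value by at most $\tau/2$, which gives $|\Phi_K^\tau-\Phi_K|\le H\tau$.

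The smoothed $Q$-values are $C$-Lipschitz in $\lambda$, and occupancies are $C$-Lipschitz in the policies.
Hence $J$ is $L_\tau$-Lipschitz in $\lambda$, for some $L_\tau=C/\tau$ that depends only on $\Gamma$ and $\tau$.

\emph{(b)}
At a state with smoothed saddle point $(p,q)$, put
\[
z'_{(s,i,j)}=z_{(s,i,j)}+\tau(q_j-p_i)+\tfrac\tau2\bigl(|p|^2-|q|^2\bigr).
\]
With this bonus, the gradients of the unsmoothed stage game at $(p,q)$ equal the smoothed gradients up to multiples of $\ind$.
Its payoff at $(p,q)$ equals the smoothed value.
Backward induction proves the claim.

\emph{(c)}
Take $z=0$ and start from $\lambda^\circ$. Iterate
\[
\lambda^+=\argmin_{\lambda'\in\Lambda}\Bigl\{\psi(\lambda')+\ip{J(\lambda)}{\lambda'}+\tfrac{L_\tau}2|\lambda'-\lambda|^2\Bigr\}
\]
until $2L_\tau|\lambda^+-\lambda|\le\tau$.
By strong convexity of this subproblem and the Lipschitz bound on $J$, each step lowers $\Phi_K^\tau(\cdot,0)$ by at least $\frac{L_\tau}2|\lambda^+-\lambda|^2$.
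This function varies by at most $C$ on $\Lambda$, so the iteration stops within $CL_\tau/\tau^2=C\tau^{-3}$ steps.

At termination, $\lambda^+$ minimizes $\psi+\ip{J(\lambda^+)+b}{\cdot}$ on $\Lambda$, where
\[
b=J(\lambda)-J(\lambda^+)+L_\tau(\lambda^+-\lambda),\qquad|b|\le\tau .
\]
By (b), $\lambda^+$ and its smoothed policies form the required critical point.
Its value is $\Phi^\tau_K(\lambda^+,0)\le\Phi_K^\tau(\lambda^\circ,0)\le\Phi_K(\lambda^\circ,0)+H\tau$. \qed

\end{document}
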